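# A Short Convergence Proof for Over-the-Air Federated Learning with Unequal Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

CHARGE-FL is an over-the-air federated learning scheme in which clients may complete different numbers of local steps. We give a short, self-contained proof of its $O(1/T)$ convergence for strongly convex losses. The proof bounds each client's distance to the optimum, averages these bounds, and ends with a one-line induction. It covers both precoding schemes, with or without fading. The original theorem is false as printed, so we prove a corrected statement. We add two hypotheses on the schedule, and we recover the printed constant under two explicit numerical conditions. Scalar examples show that none of these amendments can be dropped.

## 1. Introduction

In over-the-air federated learning, clients run local stochastic gradient descent (SGD) and the wireless channel adds up their updates. COTAF [2] controls the channel noise by amplifying the updates as they shrink. CHARGE-FL, due to Fatima et al. [1], also accepts the incomplete work of stragglers. Its main result [1, Theorem 1] asserts an $O(1/T)$ bound on the optimality gap.

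The argument in [1] adapts that of COTAF, which builds on Stich [3] and Li et al. [4]. This approach follows a virtual average of the local models. It needs a descent lemma based on smoothness, a variance lemma and a client-divergence lemma, together with sampling lemmas when participation is partial. Ruan et al. [5] treat incomplete work over noiseless links, with a rescaled step size. Amiri et al. [6] argue round by round, but their recursion retains a heterogeneity error of first order in the step size.

Our method is closest to two other works. Nedić and Bertsekas [7] analyze incremental subgradient methods by comparing each loss with its value at the start of a cycle. Rahimi and Kalogerias [8] combine per-client estimates by Jensen's inequality, and obtain an $O(1/\sqrt T)$ rate for projected FedAvg with convex losses and equal local work. We borrow both ideas.

**Contributions:** We apply the start-of-cycle comparison to the loss *plus its strong-convexity quadratic*. This preserves the full contraction, and the first-order effect of heterogeneous data cancels on averaging. No virtual sequence, variance decomposition or sampling lemma is needed. Smoothness serves only to convert distance into loss at the end. We also give counterexamples to the printed theorem, which account for each difference between its statement and ours.

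## 2. System Model

There are $N$ clients with losses $f_k:\mathbb R^d\to\mathbb R$. The objective is $F=\sum_k q_kf_k$ for a fixed probability vector $q$, and its minimizer is $\theta^*$. This includes the uniform average and, for fixed groups, the group-weighted objective of [1] with its weights normalized to sum to one. The step sizes are
$$\eta_t=\frac{2}{\mu(t+\gamma)}.$$

Consider a round that runs from an aggregation time $t$ to the next one, $t+H$, where $1\le H\le E$. Client $k$ starts from $\theta^k_{t,0}=\theta_t$ and completes $e_k\in\{1,\dots,H\}$ steps
$$\theta^k_{t,j+1}=\theta^k_{t,j}-\lambda^k_j\,g^k_j. \tag{1}$$
Given the past, $g_j^k$ has mean $\nabla f_k(\theta^k_{t,j})$. The number $\lambda^k_j\in[\eta_{t+H},\eta_t]$ is the step size in force when the step is taken.

Let $N_e$ be the number of clients with $e_k=e$. Those among them that transmit form the group $\mathcal S_e$, of size $\Xi_e\le N_e$. Put $\mathcal E=\{e:\Xi_e>0\}$ and
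$$Q=|\mathcal E|,\qquad \bar e=\frac1Q\sum_{e\in\mathcal E}e,\qquad A=\frac1Q\sum_{e\in\mathcal E}\frac{e^2}{\Xi_e^2}.$$
A client in $\mathcal S_e$ has weight $p_k=1/(Q\Xi_e)$, and a silent client has weight zero. Thus
$$\sum_kp_k=1,\qquad \sum_kp_ke_k=\bar e. \tag{2}$$

We call $H$ and the counts $N_e,\Xi_e$ the *profile* of the round. It may change between rounds, and we suppress the round index. Since it appears in the bounds, we regard it as deterministic. The *schedule* specifies each client's step times and whether it transmits. It may be random, and is independent of earlier rounds, of the samples and of the noise.

### 2.1 Precoding

For a power budget $P$, let
$$\alpha_e=\frac{P}{\max_{k:\,e_k=e}\mathbb E\|\theta^k_{t,e}-\theta_t\|^2},$$
where the expectation is taken given the schedule.

**Scheme I:** Group $e$ uses the factor $\hat\alpha_e=\alpha_e$. We set $\kappa=1$.

**Scheme II:** Every group uses $\hat\alpha_e=\frac1Q\sum_{e'\in\mathcal E}\alpha_{e'}$. We set $\kappa=Q$.

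In both schemes, $\hat\alpha_e\ge\alpha_e/\kappa$.

**Fading Channels:** A client transmits only if its gain exceeds $\hat h$, and it inverts its channel so that the effective gain is $\hat h$. Without fading, $\Xi_e=N_e$ and $\hat h=1$. In all cases the server obtains
$$\theta_{t+H}=\sum_kp_k\theta^k_{t,e_k}+w,\qquad w=\sum_{e\in\mathcal E}\frac{\tilde w_e}{Q\,\Xi_e\hat h\sqrt{\hat\alpha_e}}, \tag{3}$$
where the $\tilde w_e\sim\mathcal N(0,\sigma_w^2I_d)$ are fresh independent noise vectors.

## 3. Convergence Analysis and Discussions

Write $\delta_t=\mathbb E\|\theta_t-\theta^*\|^2$. The assumptions of [1] are the following.

**[AS1]** The losses $f_k$ are $\mu$-strongly convex and $L$-smooth.

**[AS2]** Given the schedule, every local step satisfies $\mathbb E\|g^k_j\|^2\le G^2$ and $\mathbb E\|g^k_j-\nabla f_k(\theta^k_{t,j})\|^2\le M_k^2$.

We need AS2 only on average along the iterates. Imposed at every point of $\mathbb R^d$, it would contradict AS1 and make the theorem vacuous [9].

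Under AS1–AS2, with $\gamma\ge\max(8L\rho/\mu,E)$ and $\rho>1/\mu$, Theorem 1 of [1] asserts that
$$\mathbb E F(\theta_t)-F(\theta^*)\le A\,\frac{2L\max(4\tilde C,\ \mu^2\gamma\delta_0)}{\mu^2(t+\gamma)}. \tag{4}$$
The profile is that of the latest round. With the constant $\hat B$ from the appendix of [1] written out,
$$\tilde C=8G^2\sum_{e\in\mathcal E}N_e^2+\frac{4d\sigma_w^2G^2}{P\hat h}+\sum_{e\in\mathcal E}\sum_{k\in\mathcal S_e}\frac{M_k^2}{e^2Q}+\frac{6L\Gamma}{A}+\tilde D. \tag{5}$$
Here $\Gamma=F(\theta^*)-\sum_kq_k\min f_k\ge0$ is taken with the same weights as $F$. The last term is $\tilde D=4K(N-K)G^2/(N-1)$ when $K$ clients transmit under fading, and is zero without fading.

Under these assumptions alone, even the $O(1/t)$ rate fails. The recursion in [1] credits every client with a gradient step at every instant, which stragglers do not take. We therefore require the following in every round.

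**[AS3]** $\sum_k\mathbb E[p_ke_k]\,\nabla f_k(\theta^*)=0$.

**[AS4]** $4\bar e>H$.

AS3 holds for the uniform objective if clients are assigned to groups uniformly at random, as in the appendix of [1]. It also holds for every schedule if the losses share a minimizer. A closely related condition appears in [5]. Without stragglers or fading, AS3 and AS4 are automatic for the objective of [1].

**Lemma 1 (One round).** *Under AS1–AS3,*
$$\delta_{t+H}\le(1-2\mu\bar e\eta_t)\,\delta_t+\eta_t^2C,\qquad C=G^2\Big(3\bar eH+\frac{\kappa A\,d\sigma_w^2}{QP\hat h^2}\Big).$$

**Theorem 1.** *Assume AS1–AS4 and $\gamma\ge E$, and put $m=\min(4\bar e-H,\ H/2)$.*

*(a) At every aggregation time $t>0$,*
$$\mathbb E F(\theta_t)-F(\theta^*)\le\frac{L\max(4C/m,\ \mu^2\gamma\delta_0)}{2\mu^2(t+\gamma)}. \tag{6}$$

*(b) The printed bound (4) holds if, in addition, every round satisfies*

- *(i) $A\ge1/4$ or $\mu^2\gamma\delta_0\le16A\tilde C$, and*
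- *(ii) $16\,mQ\hat h\ge\kappa$.*

*If the profile varies, the right sides of (4) and (6) are maximized over the rounds completed by time $t$.*

Both proofs are in the Appendix. It also shows that (i) holds whenever $\gamma\le128Q\bar e^2$, and that $mQ\ge1/2$. Hence (ii) is automatic for Scheme I when $\hat h\ge1/8$, and in particular without fading.

Part (a) needs neither (i) nor (ii), nor any relation between $\gamma$ and $L$. Its constant does not involve $M_k$, $\Gamma$ or $\tilde D$. When all clients complete $E$ steps and there is no fading,
$$\frac{4C}{m}=8EG^2\Big(3+\frac{d\sigma_w^2}{PN^2}\Big).$$
This is smaller than its counterpart $16A\tilde C$ in (4) by a factor of more than $5E$.

## 4. Examples and Discussion

Each example below satisfies AS1, AS2 and the step-size condition of [1], and violates (4). The proof of Theorem 1 does not use this section.

**Data and Model:** We take $d=\mu=L=1$, uniform $q$, and the loss $\frac12(\theta-z)^2$ on a sample $z$. We choose $\rho=2$ and $\gamma\ge\max(16,E)$, and write $s=t+\gamma$. Schedules are deterministic. Unless stated otherwise, $\theta_0=0$ and the channel has no noise or fading.

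### 4.1 Varying data heterogeneity

Two clients hold the single samples $-1$ and $1$. They take one and two steps respectively, with $H=E=2$. All iterates lie in $(-1,1)$, so $G=2$ is valid, and $\theta^*=0$.

AS3 and AS4 hold for the different objective $\frac13f_1+\frac23f_2$, whose minimizer is $1/3$. Theorem 1(a) applied to that objective gives $\theta_t\to1/3$. The gap for $F$ therefore tends to $1/18$, so AS3 cannot be dropped. This is the objective inconsistency of Wang et al. [10].

### 4.2 Varying the number of local steps

Give every client the two samples $\pm1$. Then $f_k=\frac12(\theta^2+1)$ and AS3 holds. The iterates stay in $[-1,1]$, so $G^2=2$ is valid. Fix any groups with $4\bar e\le H$, for instance $\mathcal E=\{1,2,3,4,40\}$ and $H=40$.

We have $\theta_{t+H}=a\theta_t+\xi$, where
$$a=\sum_kp_k\prod_{j<e_k}(1-\lambda_j^k)\ge1-2\bar e/s\ge0$$
and $\xi$ is a linear combination of the round's independent samples. The last sample of client 1 has coefficient at least $p_1/s$. Hence
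$$\delta_{t+H}\ge(1-H/s)\,\delta_t+p_1^2/s^2.$$
So $(s-H)\delta_t$ grows by at least $p_1^2/s$ per round, and $t\delta_t\to\infty$. Thus AS4 is the exact threshold for constant profiles. The mechanism is the familiar slowdown of SGD with step sizes $c/t$ when $c$ is too small [11].

### 4.3 Varying the step-size offset

Take $N=3$, $E=1$, all samples equal to $0$, $\theta_0=1$ and $\gamma=300$. The algorithm is then gradient descent on $\theta^2/2$, with $G=1$, $A=1/9$ and $\tilde C=72$. At $t=1$ the gap is $\frac12(149/150)^2>0.49$, while the right side of (4) is below $2/9$. So (i) cannot be dropped.

### 4.4 Varying SNR

Use the data of Section 4.2 with $E=1$, a noisy fading channel and $K$ transmitting clients. With $\nu=\sigma_w^2/(P\hat h^2K^2)$,
$$\delta_{t+1}=(1-\eta_t)^2\delta_t+\eta_t^2\big(1/K+\nu(1+\delta_t)\big).$$
For $\gamma\ge2+2\nu$, induction gives $\delta_t\le1$, so AS2 holds with $G^2=2$ and $M_k=1$. The quantity $(s-1)^2(s-2)^2\delta_t$ grows by at least $4\nu(s-1)^2$ per round. Therefore $\liminf s\delta_t\ge4\nu/3$, whereas (4) asserts $s\delta_t\le16A\tilde C$.

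As $\hat h\to0$ with $K=N$ fixed, the lower bound has order $\hat h^{-2}$ and the asserted upper bound has order $\hat h^{-1}$. So (ii) cannot be dropped.

Finally, take $\hat h=1$ and $\sigma_w^2/P=N^2$. Run many rounds with $K=1$ and then one with $K=N$. After that round $s\delta_t\ge4N^2/3-o(1)$, but its profile gives $16A\tilde C\le400$. For $N\ge18$, this shows that the maximum over past rounds cannot be dropped.

## 5. Conclusions

The convergence of CHARGE-FL follows from one per-client estimate and the convexity of the squared norm. The $O(1/T)$ rate holds when unequal work does not bias the objective and the groups complete, on average, more than a quarter of each round. The original statement omits these conditions and is false without them. With them, the same argument handles both precoders and fading, and gives the original constant under conditions (i) and (ii).

## References

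[1] Z. Fatima, Z. Shaban, Y. Jamal, N. Shah, R. Prasad and B. N. Bharath, "Channel-adaptive robust aggregation for over-the-air federated learning in heterogeneous networks," arXiv:2607.04218, 2026.

[2] T. Sery, N. Shlezinger, K. Cohen and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[3] S. U. Stich, "Local SGD converges fast and communicates little," *ICLR*, 2019.

[4] X. Li, K. Huang, W. Yang, S. Wang and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[5] Y. Ruan, X. Zhang, S.-C. Liang and C. Joe-Wong, "Towards flexible device participation in federated learning," *AISTATS*, 2021.

[6] M. M. Amiri, D. Gündüz, S. R. Kulkarni and H. V. Poor, "Convergence of update aware device scheduling for federated learning at the wireless edge," arXiv:2001.10402, 2020.

[7] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, 2001.

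[8] H. Rahimi and D. Kalogerias, "Convergence of agnostic federated averaging," arXiv:2507.10325, 2025.

[9] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg and M. Takáč, "SGD and Hogwild! convergence without the bounded gradients assumption," *ICML*, 2018.

[10] J. Wang, Q. Liu, H. Liang, G. Joshi and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[11] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

## 6. Appendix

### 6.1 Proof of Lemma 1

Put $u=\theta_t$ and $\eta=\eta_t$. Condition on the schedule of the round, which leaves the law of $u$ unchanged. Write $|X|=(\mathbb E\|X\|^2)^{1/2}$.

**One client.** Fix $k$, and abbreviate $x_j=\theta^k_{t,j}$ and $\lambda_j=\lambda^k_j$. AS2, the triangle inequality and the strong convexity of $F$ give
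$$|x_j-u|\le j\eta G,\qquad|\nabla f_k(u)|\le|g^k_0|\le G,\qquad\mu|u-\theta^*|\le|\nabla F(u)|\le G. \tag{7}$$
Define
$$\phi_k(x)=f_k(x)-f_k(\theta^*)+\frac\mu2\|x-\theta^*\|^2.$$
Strong convexity of $f_k$ says that
$$\phi_k(x)\le\langle\nabla f_k(x),\,x-\theta^*\rangle. \tag{8}$$
By (7) and (8), $\mathbb E\phi_k(u)\le G^2/\mu$ and $|\nabla\phi_k(u)|\le2G$. Therefore
$$
\begin{aligned}
|x_{j+1}-\theta^*|^2-|x_j-\theta^*|^2
&\le-2\lambda_j\,\mathbb E\phi_k(x_j)+\eta^2G^2\\
&\le-2\lambda_j\,\mathbb E\phi_k(u)+(4j+1)\eta^2G^2\\
&\le-2\eta\,\mathbb E\phi_k(u)+(4j+1+H)\eta^2G^2.
\end{aligned}
$$
The first line expands the square using (1) and applies (8). The second uses the convexity of $\phi_k$, which gives $\mathbb E\phi_k(x_j)\ge\mathbb E\phi_k(u)-|\nabla\phi_k(u)|\,|x_j-u|$. The third uses $0\le\eta-\lambda_j\le\mu H\eta^2/2$ and $\mathbb E\phi_k(u)\le G^2/\mu$. Summing over $j<e_k\le H$ yields
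$$|\theta^k_{t,e_k}-\theta^*|^2\le\delta_t-2\eta e_k\,\mathbb E\phi_k(u)+3e_kH\eta^2G^2. \tag{9}$$

**Aggregation.** The noise $w$ in (3) has mean zero given the local models. Convexity of the squared norm therefore gives
$$|\theta_{t+H}-\theta^*|^2\le\sum_kp_k|\theta^k_{t,e_k}-\theta^*|^2+|w|^2.$$
By (7), $1/\hat\alpha_e\le\kappa/\alpha_e\le\kappa e^2\eta^2G^2/P$, so $|w|^2\le\eta^2G^2\kappa A\,d\sigma_w^2/(QP\hat h^2)$. Insert (9), use (2), and average over the schedule:
$$\delta_{t+H}\le\delta_t-2\eta\,\mathbb E\Phi(u)+\eta^2C,\qquad\Phi=\sum_k\mathbb E[p_ke_k]\,\phi_k.$$
The function $\Phi$ is $2\mu\bar e$-strongly convex, $\Phi(\theta^*)=0$, and $\nabla\Phi(\theta^*)=0$ by AS3. Hence $\mathbb E\Phi(u)\ge\mu\bar e\,\delta_t$. ∎

### 6.2 Proof of Theorem 1

**(a)** Let $V$ be the maximum in (6), taken over all rounds up to the final time. We show that $\mu^2\delta_t\le V/(t+\gamma)$ by the usual induction for SGD [11]. It holds at $t=0$. If it holds at $t$, put $s=t+\gamma\ge H$. Lemma 1 and $4C\le mV$ give
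$$\mu^2\delta_{t+H}\le\frac V{s^2}\big(\max(s-4\bar e,0)+m\big)\le\frac V{s^2}\max\Big(s-H,\frac H2\Big)\le\frac V{s+H}.$$
Smoothness gives $\mathbb EF(\theta_t)-F(\theta^*)\le L\delta_t/2$, which proves (6).

**(b)** It suffices to show in each round that
$$\max(4C/m,\ \mu^2\gamma\delta_0)\le\max(16A\tilde C,\ 4A\mu^2\gamma\delta_0).$$
Condition (i) handles the term $\mu^2\gamma\delta_0$. For the other term, $Q(4\bar e-H)$ is a positive integer by AS4, so $mQ\ge1/2$. Cauchy–Schwarz and $\Xi_e\le N_e$ give $Q\bar e^2\le A\sum_{e\in\mathcal E}N_e^2$. Using $H<4\bar e$, condition (ii) and the first two terms of (5), we obtain
$$\frac{4C}m\le96\,Q\bar e^2G^2+\frac{64A\,d\sigma_w^2G^2}{P\hat h}\le16A\tilde C.\qquad∎$$

*Remark.* By (7), $\mu^2\delta_0\le G^2$. Since $16A\tilde C\ge128Q\bar e^2G^2$, condition (i) holds whenever $\gamma\le128Q\bar e^2$.
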